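\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,soul,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Output Perturbation for Pure Differentially Private Convex Optimization:\\ Optimal in One Pass, without Smoothness or Bounded Gradients}
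\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private learning algorithm should ideally be statistically optimal and no more expensive than reading its data. For pure $\eps$-differential privacy, Lowy and Razaviyayn achieved this when the losses are well-conditioned and uniformly Lipschitz. We remove both assumptions. Our first contribution is an $\eps$-differentially private algorithm for non-smooth stochastic convex optimization that evaluates \emph{at most one subgradient per record}. If the gradient norms have $k$-th moment at most $G^k$ for a fixed $2<k<\infty$, the population loss is $\mu$-strongly convex, and $\eps\le1$, its expected excess loss is
$O\big(\frac{G^2}{\mu}\big(\frac1n+(\frac{d}{\eps n})^{2-2/k}\big)\big)$.
This is optimal, with no logarithmic factor, and so is our bound for convex losses. The best previous pure-privacy algorithm for this class runs in polynomial time with high probability. Our second contribution is a lower bound showing that our number of subgradient evaluations is also optimal up to a constant. Third, for uniformly Lipschitz losses we remove the condition number from the bound of Lowy and Razaviyayn, at the cost of a $\sqrt{\log\log n}$ factor in the number of evaluations. We apply these results to tilted losses and adversarial training. The method is output perturbation, applied to the last iterate of a noisy momentum method that clips gradients at a different level on each time scale.
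\end{abstract}

\tableofcontents

\section{Introduction}
Models fitted to personal data can reveal the records they were fitted to. \emph{Differential privacy} (DP) \cite{DMNS06} limits this risk. An algorithm $\Alg$ is $(\eps,\delta)$-DP if
\[
\PP(\Alg(X')\in E)\le e^{\eps}\,\PP(\Alg(X)\in E)+\delta
\]
for every measurable $E$ and all \emph{adjacent} data sets $X,X'$, meaning that they differ in one record. This paper is about the strongest version, $\delta=0$, called \emph{pure} or $\eps$-DP.

In stochastic convex optimization (SCO) we receive $X=(x_1,\dots,x_n)\sim\DD^n$ and minimize the population loss $F(w)=\E_{x\sim\DD}f(w,x)$. Suppose that $f(\cdot,x)$ is $L$-Lipschitz on a ball containing the minimizer, $\mu$-strongly convex, and smooth with condition number $\kappa$. The main result of Lowy and Razaviyayn \cite[Corollary 4.2]{LR21} is the $\eps$-DP bound
\begin{equation}\label{eq:LR}
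\E F(\Alg(X))-F^*\lesssim\frac{L^2}{\mu}\left(\frac1n+\kappa\Big(\frac{d}{\eps n}\Big)^2\right)
\quad\text{with }\widetilde O(n+\sqrt{n\kappa})\text{ gradient evaluations.}
\end{equation}
It is optimal when $\kappa=O(1)$.

Other work weakens these assumptions. The linear-time method of \cite{FKT20} allows $\kappa\lesssim n/\log n$, and its sensitivity analysis adapts to $\delta=0$. Without smoothness, the known methods are slower. Nearly optimal pure-DP rates are obtained in \cite{ALD21} by solving regularized empirical problems, and in \cite{LWMW25} by purifying noisy SGD. Even for $\delta>0$, the optimal non-smooth methods of \cite{AFKT21,KLL21,CJJ23} need polynomially more than $n$ subgradients in general dimension. Most recently, Lowy \cite{Low26} replaced the Lipschitz bound by a $k$-th moment bound and determined the optimal pure-DP rate for convex losses. His algorithm runs in polynomial time with high probability, and with probability one under further conditions.

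\ul{Our first contribution} is to attain the optimal pure-DP rate \ul{in a single pass, with neither smoothness nor a Lipschitz bound}. For every fixed $2<k<\infty$, every dimension and every $\eps\le1$, one subgradient per record gives the optimal expected excess loss up to a constant. See Corollary~\ref{cor:main}.

\ul{Our second contribution} is a \ul{matching lower bound on the number of subgradient evaluations} (Proposition~\ref{prop:lower}). It determines the oracle complexity of the problem up to a constant. For small $\eps$ this complexity can be much less than $n$.

\ul{Our third contribution} concerns the uniformly Lipschitz class, $k=\infty$. We remove $\kappa$ from both parts of \eqref{eq:LR} (Corollary~\ref{cor:lip}). Here a small gap remains: at constant $\eps$, our optimal algorithm uses $O(n\sqrt{\log\log n})$ subgradients. Table~\ref{tab} in Appendix~\ref{app:table} summarizes the comparisons.

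\paragraph{Output Perturbation.}
Classical output perturbation \cite{CMS11,LR21} adds noise to an approximate minimizer whose sensitivity is surely small. That requires a very accurate solver, which is expensive for non-smooth losses. We only ask that the \emph{distribution} of the solver's output be stable on events of probability at least $e^{-O(d)}$. Noise with polynomial tails then gives pure DP with the same $\eps$.

Our solver is a sum of damped oscillators that receive stochastic subgradients as kicks at Poisson times. It draws on several earlier ideas. Noise on many time scales is the principle of the binary tree mechanism \cite{DNPR10,CSS11}, which was used for optimization in \cite{KMS21} and combined with sampling in \cite{CGST24}. Matching noise to friction so as to preserve a Gibbs law is classical for generalized Langevin equations \cite{Zwa73}. Our convergence proof adapts the transport-map corrector of Lu \cite{Lu26}; see also \cite{LL26}. Our privacy proof uses a truncation familiar from Gaussian multiplicative chaos \cite{Ber17}. The step that removes the last unbounded factor for $k<\infty$ is to clip more severely on faster time scales.

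\paragraph{Notation.}
Norms are Euclidean, $\mathbb B(c,r)$ is a closed ball, $\WW=\mathbb B(0,R)\subset\R^d$, and $F^*=\min_{\WW}F$. We write $\Pi_\KK$ for projection onto $\KK$ and $[a]_t=a\min\{1,t/\|a\|\}$ for clipping. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants, $O_k(\cdot)$ hides a constant depending only on $k$, and $C$ is an absolute constant that may change between lines. We read $1/\infty$ as $0$. Runtimes assume exact real arithmetic and exact sampling from explicit one-dimensional distributions.

\begin{assumption}\label{ass}
Each $f(\cdot,x)$ is convex on $\WW$. For $w\in\WW$, a measurable oracle returns a subgradient $f'(w,x)$ with $\|f'(w,x)\|\le L(x)$. For known $k\in[2,\infty]$ and $G_2\le G_k$, we have $\|L\|_{L^2(\DD)}\le G_2$ and $\|L\|_{L^k(\DD)}\le G_k$.
\end{assumption}
The function $L(\cdot)$ need not be known or bounded. Uniformly $L$-Lipschitz losses are the case $k=\infty$, $G_2=G_k=L$. For an accuracy $0<\alpha\le G_2$, put
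\[
B_\alpha=\Big(\frac{G_k}{\alpha}\Big)^{\frac{1}{1-1/k}},\qquad
J_\alpha=\log(16dB_\alpha),\qquad
N(\alpha)=\frac{G_2^2}{\alpha^2}+B_\alpha\Big(d\sqrt{\min\{k,\log J_\alpha\}}+J_\alpha^4\Big).
\]

\paragraph{Roadmap.}
Section~\ref{sec:concept} describes the output perturbation step and the property it needs from a solver. Section~\ref{sec:solver} constructs such a solver. Section~\ref{sec:pop} gives the population loss bounds and the lower bound, and Section~\ref{sec:app} gives two applications. The proofs are in the appendices.

\section{Privacy of the Conceptual Output Perturbation Method}\label{sec:concept}
\subsection{Conceptual algorithm}
Let $\MM$ be a randomized solver with values in a fixed compact set of diameter at most $D$. We release $\MM(X)+z$, where $z$ is independent noise. The following property replaces bounded sensitivity.

\begin{definition}
The solver $\MM$ is \textbf{$(\eps,m)$-stable} if, for all adjacent $X,X'$ and measurable $E$,
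\[
\PP(\MM(X')\in E)+e^{-m}\le e^\eps\big(\PP(\MM(X)\in E)+e^{-m}\big).
\]
\end{definition}
This is $(\eps,\delta)$-DP with $\delta=(e^\eps-1)e^{-m}$.

\subsection{Choice of noise}
For a scale $r>0$, let $z$ have density
\begin{equation}\label{eq:noise}
p_r(z)\propto(1+\|z\|/r)^{-(2d+2)}.
\end{equation}

\begin{proposition}\label{prop:pure}
We have $\E z=0$ and $\E\|z\|^2=r^2$. If $\MM$ is $(\eps,m)$-stable and $m\ge(2d+2)\log(1+D/r)$, then $\MM(X)+z$ is $\eps$-DP.
\end{proposition}

Turning approximate into pure privacy by randomized post-processing is the subject of \cite{LWMW25}, and a related use of kernels with bounded density ratios appears in \cite{BBGG19}. The version above spends no extra privacy budget. We will arrange that $D/r=O(1)$ in the calls that dominate the cost, so that $m=O(d)$ there.

\section{Efficient Implementation: A Stable One-Pass Solver}\label{sec:solver}
In this section $\Phi:\R^d\to\R$ is convex and has a minimizer $u$. A record $x$ gives a possibly randomized vector $\mathsf g(w,x)$ with
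\begin{equation}\label{eq:oracle}
\E\,\mathsf g(w,x)\in\partial\Phi(w),\qquad\|\mathsf g(w,x)\|\le L(x)\qquad(w\in\R^d),
\end{equation}
where $x\sim\DD$ and $L(\cdot)$ has the moments in Assumption~\ref{ass}. The \ul{main result} of the section is Theorem~\ref{thm:solver}.

\subsection{The solver}
The inputs are an accuracy $\alpha\le G_2$, a level $m\ge\max\{d,2\}$, a center $c$ and a radius $r$. Write $B=B_\alpha$ and $H=200$. Let $b$ be the least power of two with $b\ge\max\{2,\sqrt d\,B\}$, and let $J$ be the least positive integer with $2^J\ge10^6b^3mJ^4$.

There are $J+1$ oscillators, with frequencies $\gamma_j=2^j$ for $0\le j\le J$. Set $s_0=S_0=1$ and $h_0=0$. For $1\le j\le J$ and $t\ge0$ set
\begin{gather*}
\phi_j=j^{-1/k},\qquad\Lambda=\sum_{i=1}^J\frac{\phi_i^2}{i},\qquad
s_j^2=\frac1{j^2}+\frac{\phi_j^2}{\Lambda j},\qquad S_j=\sum_{i=0}^js_i^2,\\
h_j(t)=\frac{S_{j-1}}{2s_j}\sqrt{\gamma_j}\Big(1+\frac{\gamma_jt}4\Big)e^{-\gamma_jt/2},
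\end{gather*}
and let $h_j(t)=0$ for $t<0$. The kick size $\eta$ and the budget $\bar N$ are
\[
\frac1\eta=\max\Big\{\frac{G_2^2}{\alpha^2b},\ 50\sqrt{\Lambda(m+J)},\ \frac{J^4}{\sqrt d}\Big\},\qquad\bar N=\lceil6Hb/\eta\rceil.
\]
Oscillator $j$ has position $q_j\in\R^d$ and momentum $p_j\in\R^d$. The iterate is $y=\sum_js_jq_j$. Let $\pi_0$ be the law under which all $q_j\sim\mathcal N(0,\gamma_j^{-2}I)$ and $p_j\sim\mathcal N(0,I)$ are independent. Each occurrence of $\zeta$ below is a fresh vector with density proportional to $e^{-b\|\zeta\|}$.

\begin{algorithm}[ht]
\caption{One-Pass Solver}\label{alg:solver}
\begin{algorithmic}[1]
\State Lay out consecutive epochs $l=1,\dots,\log_2b$, with independent lengths of density $\chi(t)=\frac2H\sin^2(\pi t/H)$ on $[0,H]$. In epoch $l$, draw Poisson arrivals at rate $\nu_l=2^l/\eta$.
\State If there are more than $\bar N$ arrivals, return $c$. Otherwise assign distinct, uniformly random records to the arrivals.
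\State Draw $(q,p)\sim\pi_0$. Between arrivals, with independent Brownian motions $W_j$, follow
\[
dq_j=p_j\,dt,\qquad dp_j=-(\gamma_j^2q_j+2\gamma_jp_j)\,dt+2\sqrt{\gamma_j}\,(dW_j+\theta_j\,dt),
\]
where $\theta_0=0$ and $\theta_j(t)=-\sum_{\text{arrivals }\tau<t}h_j(t-\tau)\,(a_\tau-[a_\tau]_{\eta\phi_j})$ for $j\ge1$.
\State At an arrival $\tau$ with record $x$, compute the kick
\[
a_\tau=-\eta\big[\mathsf g\big(c+r(y+\zeta)/\sqrt d,\ x\big)/(\alpha B)\big]_1,
\]
and replace $p_j$ by $p_j+s_ja_\tau$ for every $j$.
\State At the end of the last epoch, return $c+r(y+\zeta)/\sqrt d$.
\end{algorithmic}
\end{algorithm}

Without clipping, the mean effect of the kicks would be a gradient force, and the process would approximately sample a Gibbs law whose temperature halves in each epoch. A single kick can be hidden by shifting each $W_j$ along $h_j$. The drift $\theta_j$ performs part of this shift in advance, so that only $[a_\tau]_{\eta\phi_j}$ is left to hide on time scale $2^{-j}$. Large gradients are rare, so the drift does little harm.

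Each $\theta_j$ can be maintained with two accumulators that obey a linear differential equation. Hence the evolution between arrivals is an explicit Gaussian transition, which can be sampled exactly in $O(dJ)$ operations.

\subsection{Stability, accuracy and runtime}
\begin{theorem}\label{thm:solver}
There are absolute constants $C_0,C_1\ge1$ such that the following hold whenever $n\ge2\bar N$.

a) Algorithm~\ref{alg:solver} is $(C_1\sqrt{dm}\,B_\alpha/n,\ m)$-stable. This requires no assumption on the data.

b) If $X\sim\DD^n$ and \eqref{eq:oracle} holds, its output $w$ satisfies
\[
\E\Phi(w)-\Phi(u)\le C_0\alpha\big(r+\|u-c\|^2/r\big).
\]

c) We have $J=O(\log(mB_\alpha))$ and $\bar N\lesssim G_2^2/\alpha^2+B_\alpha\big(\sqrt{dm\min\{k,\log J\}}+J^4\big)$.
\end{theorem}

\section{Population Loss Bounds}\label{sec:pop}
We combine the solver and Proposition~\ref{prop:pure} with the iterative localization of \cite{FKT20}. The \ul{main results} are Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.

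\subsection{Non-smooth, heavy-tailed functions}
\begin{theorem}\label{thm:main}
Grant Assumption~\ref{ass}, and let $\eps>0$ and $0<\alpha\le G_2$. Suppose that
\[
n\ge C\big(N(\alpha)+dB_\alpha/\eps\big)
\]
for a large enough absolute constant $C$. In each case below there is an $\eps$-DP algorithm $\Alg$ that evaluates at most one subgradient per record. On every run it uses $O(N(\alpha))$ subgradients and $O(dN(\alpha)J_\alpha)$ other operations.

a) In general, $\E F(\Alg(X))-F^*\lesssim R\alpha$.

b) If $F$ is $\mu$-strongly convex on $\WW$, then $\E F(\Alg(X))-F^*\lesssim\alpha^2/\mu$.
\end{theorem}

Privacy holds on all data sets, including those that violate the moment bounds. To express the result as a rate, write
\[
\alpha_*=\frac{G_2}{\sqrt n}+G_k\Big(\frac d{\eps n}\Big)^{1-1/k}.
\]

\begin{corollary}\label{cor:main}
Let $\eps\le1$, $n\ge2$ and $k<\infty$. Assume either that $k>2$ and $G_2=G_k$, or that $d\ge\log^4n$. A one-pass $\eps$-DP algorithm achieves expected excess population loss

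a) $O_k(R\alpha_*)$ in the convex case, and

b) $O_k(\alpha_*^2/\mu)$ in the $\mu$-strongly convex case.

\noindent It evaluates at most $\min\{n,\ O_k(G_2^2/\alpha_*^2+dB_{\alpha_*})\}$ subgradients, and none if $\alpha_*>G_2$.
\end{corollary}

For $G_2=G_k$ and $\alpha_*\lesssim G_2$, these rates match the minimax lower bounds of Barber and Duchi \cite{BD14}, through the usual reductions from mean estimation. The closest upper bound is that of \cite{Low26}, which gives the rate in part a) at constant confidence. We replace its polynomial runtime, which depends on the realized Lipschitz constants, by at most $n$ subgradients on every run. That paper also gives bounds at high confidence, which we do not address.

\subsection{Non-smooth, Lipschitz functions}
\begin{corollary}\label{cor:lip}
Let $n\ge16$ and $\eps>0$. Suppose that every $f(\cdot,x)$ is convex and $L$-Lipschitz on $\WW$, and that $F$ is $\mu$-strongly convex.

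a) With at most one subgradient per record, an $\eps$-DP algorithm achieves
\[
\E F(\Alg(X))-F^*\lesssim\frac{L^2}\mu\left(\frac1n+\frac{d^2}{n^2}\Big(\frac1{\eps^2}+\log\log n\Big)\right).
\]

b) With $O(n+\eps n\sqrt{\log\log(nd)})$ subgradients, an $\eps$-DP algorithm achieves
\[
\E F(\Alg(X))-F^*\lesssim\frac{L^2}\mu\left(\frac1n+\Big(\frac d{\eps n}\Big)^2\right).
\]
\end{corollary}

Part b) is \eqref{eq:LR} with $\kappa$ replaced by $1$, for a class that includes non-smooth losses. Part a) is already optimal if $\eps\le1/\sqrt{\log\log n}$ or $d\le\sqrt{n/\log\log n}$.

\begin{remark}
We do not know whether the $\log\log$ factors can be removed when $k=\infty$. Also, the cost in part b) grows with $\eps$, so for large $\eps$ and moderate $\kappa$ the method of \cite{LR21} can be faster.
\end{remark}

\subsection{A matching lower bound on the number of subgradients}
\begin{proposition}\label{prop:lower}
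For each $K\ge1$ there is $c_K>0$ with the following property. Let $\eps\le1$, $k\in[2,\infty]$, $G_2=G_k=G$, $R=G/(2\mu)$ and $\alpha_*\le c_KG$. Suppose that an $\eps$-DP algorithm inspects at most $T$ records and has expected excess loss at most $K\alpha_*^2/\mu$ on every $\mu$-strongly convex instance of Assumption~\ref{ass}. Then
\[
T\ge c_K\big(G^2/\alpha_*^2+dB_{\alpha_*}\big).
\]
\end{proposition}

Thus Corollary~\ref{cor:main}b) has optimal oracle complexity for every fixed $2<k<\infty$. Menart and Nikolov \cite{MN25} prove the analogous bound $\widetilde\Omega(\sqrt d\,L/\alpha)$ for approximate DP and Lipschitz convex losses. Their stronger non-smooth bounds concern methods that see only separately privatized minibatches, whereas our solver keeps unprivatized gradients in its state.

\section{Applications to Private Tilted Losses and Adversarial Training}\label{sec:app}
Both applications were studied in \cite{LR21}. Throughout this section $2<k<\infty$ and $\eps\le1$, and $\alpha_*$ is computed with $G_2=G_k=G$.

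\subsection{Tilted population loss}
For a tilt $\lambda>0$, let $F_\lambda(w)=\lambda^{-1}\log\E e^{\lambda f(w,x)}$.
\begin{corollary}\label{cor:tilt}
Let each $f(\cdot,x)$ be nonnegative, $L$-Lipschitz and $\mu$-strongly convex on $\WW$, and suppose that $L\,\|\exp(\lambda\max_\WW f(\cdot,x))\|_{L^k(\DD)}\le G$. With at most one value and one subgradient per record, an $\eps$-DP algorithm achieves $\E F_\lambda(\Alg(X))-\min_\WW F_\lambda=O_k(\alpha_*^2/\mu)$.
\end{corollary}
The bounds of \cite{LR21} are for the empirical tilted loss and depend exponentially on the worst-case range of $f$. Here one exponential moment suffices.

\subsection{Adversarially robust learning}
Let $S$ be compact, let $f(w,x+v)$ be continuous in $v\in S$, and put $F_{\rm adv}(w)=\E\max_{v\in S}f(w,x+v)$.
\begin{corollary}\label{cor:adv}
Let $f(\cdot,x+v)$ be $\mu$-strongly convex and $L(x)$-Lipschitz on $\WW$ for all $v\in S$, with $\|L\|_{L^k(\DD)}\le G$. With at most one exact inner maximization and one subgradient per record, an $\eps$-DP algorithm achieves $\E F_{\rm adv}(\Alg(X))-\min_\WW F_{\rm adv}=O_k(\alpha_*^2/\mu)$.
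\end{corollary}
A maximum of smooth losses is in general non-smooth, so this application needs a non-smooth method.

\appendix
\section{Summary Table of Main Results}\label{app:table}
\begin{table}[ht]
\centering\small
\begin{tabular}{||l|l|l|l||}
\hline
Function class & Reference & Excess loss & Subgradients\\\hline\hline
Lipschitz, smooth & \cite{LR21} & factor $\kappa$ in the private term & $\widetilde O(n+\sqrt{n\kappa})$\\\hline
Lipschitz & \cite{LWMW25} & optimal up to logs (empirical loss) & $\widetilde O(n^2\eps^{3/2}/d)$\\
 & Corollary~\ref{cor:lip}b) & optimal & $O(n+\eps n\sqrt{\log\log n})$\\\hline
Fixed $2<k<\infty$ & \cite{Low26} & optimal (convex case) & polynomial, w.h.p.\\
 & Corollary~\ref{cor:main} & optimal & at most $n$\\\hline
\end{tabular}
\caption{Pure DP with $\eps\le1$ and $d\le\eps n$. Only the first row assumes smoothness.}\label{tab}
\end{table}

\section{Proofs of Results in Section~\ref{sec:concept}}
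\subsection{Proof of Proposition~\ref{prop:pure}}
The direction of $z$ is uniform, and $\|z\|/r$ is the ratio of independent $\mathrm{Gamma}(d)$ and $\mathrm{Gamma}(d+2)$ variables. This gives both moments, and an $O(d)$-time sampler.

Fix an output $y$, and let $h(w)$ be $p_r(y-w)$ divided by its maximum over the solver's compact range. The triangle inequality gives
$1+\|y-w\|/r\le(1+\|y-w'\|/r)(1+D/r)$ for $w,w'$ in this range. Hence $e^{-m}\le h\le1$. Integrating the stability inequality for the events $\{h>t\}$ over $t\in[e^{-m},1]$,
\[
\E h(\MM(X'))-e^{-m}\le e^\eps\big(\E h(\MM(X))-e^{-m}\big)+(e^\eps-1)e^{-m}.
\]
The terms in $e^{-m}$ cancel. So the output densities at $y$ have ratio at most $e^\eps$. \qed

\section{Proofs of Results in Section~\ref{sec:solver}}
\subsection{Parameters and proof of Theorem~\ref{thm:solver}c)}
The definition of $J$ and the bounds $b\le2\sqrt dB$, $m\ge d$ give $J=O(\log(mB))$. Comparison with an integral gives $\Lambda\le1+\min\{k/2,\log J\}$. Therefore
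\[
\bar N\lesssim G_2^2/\alpha^2+B\big(\sqrt{d\Lambda(m+J)}+J^4\big).
\]
If $J\le m$, this is the claimed bound. If $J>m\ge d$, the square root is $O(J^{3/2})$ and is absorbed by $J^4$. \qed

\medskip
Since $\alpha B\ge G_k\ge G_2$, we have $G_2^2/\alpha^2\le B^2\le b^2$. Thus $1/\eta\le100bmJ^4$, and
\begin{equation}\label{eq:J}
2^J\ge2b\bar N.
\end{equation}

\begin{lemma}\label{lem:kernel}
We have $S_J<4$ and, for $j\ge1$,
\[
\|h_j\|_{L^1}\le6j2^{-j/2},\qquad\|h_j\|_{L^2}^2\le7j^2,\qquad\phi_j^2\|h_j\|_{L^2}^2\le7\Lambda j.
\]
Suppose that we add a kick $a$ at time $\tau$ and add $-h_j(t-\tau)a\,dt$ to each $dW_j$, keeping all other kicks and drifts fixed. Then $y(t)$ changes by at most $2^{1-J}\|a\|$, for every $t$.
\end{lemma}
\begin{proof}
We have $S_J\le1+\pi^2/6+1<4$. Direct integration gives $\|h_j\|_{L^1}=3S_{j-1}/(2s_j\sqrt{\gamma_j})$ and $\|h_j\|_{L^2}^2=13S_{j-1}^2/(32s_j^2)$. Now use $s_j^{-2}\le\min\{j^2,\Lambda j/\phi_j^2\}$.

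For the last claim take $\tau=0$. The change in $q_j$ is $\Delta_j(t)a$, where
\[
(\partial_t+\gamma_j)^2\Delta_j=-2\sqrt{\gamma_j}\,h_j,\qquad\Delta_j(0)=0,\qquad\Delta_j'(0)=s_j.
\]
Put $e_j(t)=S_jte^{-\gamma_jt}$ and $e_{-1}=0$. The operator $(\partial_t+\gamma_j)^2$ annihilates $e_j$ and maps $te^{-\gamma_jt/2}$ to $\gamma_j(1+\gamma_jt/4)e^{-\gamma_jt/2}$. Hence $\Delta_j=(e_j-e_{j-1})/s_j$. The sum $\sum_js_j\Delta_j$ telescopes to $e_J$, and $0\le e_J\le2^{1-J}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:solver}a)}
Extend the $W_j$ to all times. Let $(\mathcal F_t)$ be generated by them and by independent randomness available at time $0$. For a progressively measurable $a_\tau$ with $\|a_\tau\|\le\eta$, write $a_{\tau,j}=[a_\tau]_{\eta\phi_j}$ and
\[
M_{\tau,j}(t)=\exp\Big(\int_\tau^th_j(s-\tau)\ip{a_{\tau,j}}{dW_j(s)}-\frac{\|a_{\tau,j}\|^2}2\int_\tau^th_j(s-\tau)^2ds\Big).
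\]
Put $M_{\tau,j}=M_{\tau,j}(\infty)$ and $M_\tau=\prod_{j=1}^JM_{\tau,j}$.

\begin{lemma}\label{lem:tail}
For every interval $I$ of length at most $H$ and every event $A$,
\[
\E\Big[\mathbf 1_A\Big|\int_I(M_\tau-1)\,d\tau\Big|\Big]\le C\eta\sqrt m\,\big(\PP(A)+e^{-m}\big).
\]
\end{lemma}
\begin{proof}
Given $\mathcal F_\tau$, the $\log M_{\tau,j}$ are independent $\mathcal N(-v_j/2,v_j)$ variables. By Lemma~\ref{lem:kernel} and the choice of $\eta$,
\begin{equation}\label{eq:vj}
v_j\le7\eta^2j^2,\qquad v_j\le7\eta^2\Lambda j\le\frac{7j}{2500(m+J)}.
\end{equation}
Let $Q_{\tau,j}=\prod_{1\le i<j}M_{\tau,i}$, so that $M_\tau-1=\sum_jQ_{\tau,j}(M_{\tau,j}-1)$. Split $Q_{\tau,j}=Q^>_{\tau,j}+Q^\le_{\tau,j}$ according to whether it exceeds $e^{j/8}$.

\emph{The large part.} Put $v=\sum_{i<j}v_i$. Then $v\le j^2/(700(m+J))$, so $v/2\le j/16$. By Gaussian tilting,
\[
\E[Q^>_{\tau,j}\mid\mathcal F_\tau]=\PP\big(\mathcal N(v/2,v)>j/8\big)\le e^{-j^2/(512v)}\le e^{-m-J}.
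\]
Pinsker's inequality gives $\E[|M_{\tau,j}-1|\mid\mathcal F_\tau]\le\sqrt{v_j}\le3\eta j$. By conditional independence, the large parts contribute at most $3H\eta J^2e^{-m-J}\le3H\eta e^{-m}$ in $L^1$.

\emph{The small part.} Fix $j$, and enlarge the filtration by revealing all $W_i$, $i\ne j$, at time $0$. Then $W_j$ is still a Brownian motion, and $Q^\le_{\tau,j}$ is known at time $\tau$. By It\^o's formula and the stochastic Fubini theorem,
\[
Y_j:=\int_IQ^\le_{\tau,j}(M_{\tau,j}-1)\,d\tau=\int_0^\infty\ip{\omega_t}{dW_j(t)},\qquad
\omega_t=\int_{I\cap[0,t]}Q^\le_{\tau,j}M_{\tau,j}(t)h_j(t-\tau)a_{\tau,j}\,d\tau.
\]
By \eqref{eq:vj}, $\|M_{\tau,j}(t)\|_{L^m}\le e^{j/8}$. Hence $\|\omega_t\|_{L^m}\le\eta e^{j/4}(h_j*\mathbf 1_I)(t)$.

For $m\ge2$, a continuous martingale $Y$ started at zero satisfies $\|Y_\infty\|_{L^m}\le2\sqrt m\,\|\langle Y\rangle_\infty^{1/2}\|_{L^m}$ \cite{CK91}. With the inequalities of Minkowski and Young, this gives
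\[
\|Y_j\|_{L^m}\le2\sqrt m\,\eta e^{j/4}\|h_j\|_{L^1}\sqrt H\le12\sqrt{Hm}\,\eta\,j\,(e^{1/4}/\sqrt2)^j.
\]
Since $e^{1/4}<\sqrt2$, the sum over $j$ is at most $C\eta\sqrt m$. Finish with H\"older's inequality and $\PP(A)^{1-1/m}\le e(\PP(A)+e^{-m})$.
\end{proof}

Now let $X,X'$ differ in record $n$, and fix an output event $E$. We condition on the epoch lengths, and write $\nu(\tau)$ for the arrival rate and $N$ for the number of arrivals. Note that $\eta\int\nu\le2Hb$. Let $\PP^\circ$ describe the run whose arrivals receive distinct random records from $x_1,\dots,x_{n-1}$. Its kicks may be set to zero if $N>\bar N$. Let $A=\{N<\bar N,\ \text{output}\in E\}$.

In the real run, each arrival receives record $n$ with probability $1/n$, and at most one arrival does. The Mecke formula for Poisson processes \cite[Theorem 4.1]{LP17} therefore gives
\begin{equation}\label{eq:mecke}
\PP(\MM(X)\in E)=P_0+\frac1n\int\nu(\tau)P_\tau(x_n)\,d\tau.
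\end{equation}
Here $P_0$ accounts for runs that do not use record $n$. It does not depend on $x_n$, and $P_0\ge\PP^\circ(A)/2$ because $n\ge2\bar N$. The term $P_\tau(x)$ is the probability that $N<\bar N$ and that the $\PP^\circ$-run outputs a point of $E$ after an extra arrival with record $x$ is inserted at time $\tau$.

Draw the smoothing vector and oracle randomness of the extra arrival at time $0$. Its kick $a_\tau$ is then a progressively measurable function of the $\PP^\circ$-run, with $\|a_\tau\|\le\eta$. The algorithm itself adds the drift $-h_j(t-\tau)(a_\tau-a_{\tau,j})$ to $W_j$. Shift $W_j$ by the remaining drift $-h_j(t-\tau)a_{\tau,j}$, and shift each later $\zeta$ to cancel the change in $y$ described in Lemma~\ref{lem:kernel}. By induction over the arrivals, all later query points, all later kicks and the output then coincide with those of the $\PP^\circ$-run.

Given the past at time $\tau$ and the arrival times, these shifts are deterministic. The Cameron--Martin formula yields
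\[
P_\tau(x)=\E^\circ[\mathbf 1_AM_\tau Z_\tau],
\]
where $Z_\tau$ is the density ratio for the shifted vectors $\zeta$. On $A$ there are at most $\bar N$ of them. So $|\log Z_\tau|\le\bar Nb\,2^{1-J}\eta\le\eta$ by \eqref{eq:J}, and $|Z_\tau-1|\le2\eta$. Consequently, on $A$,
\[
\Big|\int\nu(M_\tau Z_\tau-1)\Big|\le\Big|\int\nu(M_\tau-1)\Big|+2\eta\int\nu M_\tau\le3\Big|\int\nu(M_\tau-1)\Big|+4Hb.
\]
Apply Lemma~\ref{lem:tail} in each epoch, for $x=x_n$ and $x=x_n'$, and use $\sum_l\nu_l\eta\le2b$. By \eqref{eq:mecke},
\[
|\PP(\MM(X')\in E)-\PP(\MM(X)\in E)|\le\frac{Cb\sqrt m}n\big(\PP^\circ(A)+e^{-m}\big)\le\frac{2Cb\sqrt m}n\big(\PP(\MM(X)\in E)+e^{-m}\big).
\]
Average over the epoch lengths, and use $b\le2\sqrt dB$ and $1+t\le e^t$. \qed

\subsection{Proof of Theorem~\ref{thm:solver}b)}
\paragraph{Normalization.}
Replace $\Phi$ by $y\mapsto\frac{\sqrt d}{r\alpha B}\Phi(c+ry/\sqrt d)$, and rescale $u$ and $\mathsf g$ accordingly. It suffices to prove that the output has expected suboptimality $O(A/b)$, where now $A=d+\|u\|^2$.

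The oracle is bounded by $\ell=L(x)/(\alpha B)$. For finite $k$ we have $\E\ell^k\le1/B$, and for $k=\infty$ we have $\ell\le1$. In both cases,
\begin{equation}\label{eq:mom}
\E\ell^2\le\frac{G_2^2}{\alpha^2B^2}\le1,\qquad\E(\ell-\phi_j)_+\le\frac jB,\qquad\E(\ell-\phi_j)_+^2\le\frac jB.
\end{equation}
In particular $\Phi$ is $1$-Lipschitz. Until the last step we ignore the cap $\bar N$ and give every arrival a fresh sample from $\DD$.

Let $\bar\Phi=\E\Phi(\cdot+\zeta)$. It is convex and continuously differentiable, and $\Phi\le\bar\Phi\le\Phi+d/b$. For $0\le l\le\log_2b$ put $U_l=2^l(\bar\Phi-\Phi(u))$, so that $U_l\ge0$ and $U_l(u)\le d$. For a function $U$ of $y$, let $\pi_U\propto e^{-U(y)}\pi_0$.

Consider epoch $l$. By \eqref{eq:mom} with $j=1$ and the choice of $\eta$, the kicks satisfy, conditionally on the past,
\begin{equation}\label{eq:force}
\nu_l\E a=-\nabla U_l(y)+\xi(y),\qquad\|\xi\|\le b/B\le2\sqrt d,\qquad\nu_l\E\|a\|^2\le b\eta\,\E\ell^2\le4d.
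\end{equation}
The drift is small as well. The arrival rate never exceeds $b/\eta$, and $\|a-[a]_{\eta\phi_j}\|\le\eta(\ell-\phi_j)_+$. The formulas for the mean and variance of a Poisson sum give
\[
\E\|\theta_j(t)\|^2\le\big(b\|h_j\|_{L^1}\,j/B\big)^2+b\eta\|h_j\|_{L^2}^2\,j/B\le144dj^42^{-j}+14\sqrt d\,\eta j^3.
\]
Since $\eta\le\sqrt d/J^4$, summing over $j$ shows that
\begin{equation}\label{eq:theta}
\E\|\theta(t)\|^2\le Cd\qquad\text{for all }t.
\end{equation}

\begin{lemma}\label{lem:epoch}
Let $\rho_0$ and $\bar\rho$ be the laws of $(q,p)$ at the start and end of epoch $l$, and let $U=U_l$. Then
\[
\KL(\bar\rho\|\pi_U)\le\tfrac16\KL(\rho_0\|\pi_U)+Cd.
\]
\end{lemma}
\begin{proof}
Continue the epoch for the full time $H$, and let $\rho_t$ be the law at time $t$ from its start. Then $\bar\rho=\int\chi(t)\rho_t\,dt$. We may assume that $\KL(\rho_0\|\pi_U)<\infty$. Define
\[
\II(\rho)=\E_\rho\,\KL\big(\rho(p\mid q)\,\|\,\mathcal N(0,I)\big).
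\]
This functional is convex in $\rho$ and is at most $\KL(\rho\|\pi_U)$. Gaussians maximize entropy given their first two moments, so with $\Sigma(q)=\E_\rho[pp^\top\mid q]$,
\begin{equation}\label{eq:maxent}
\E_\rho\|\E_\rho[p\mid q]\|^2\le2\II(\rho),\qquad\E_\rho\big[\operatorname{tr}(\Sigma-I)-\log\det\Sigma\big]\le2\II(\rho).
\end{equation}

\emph{Step 1: entropy balance.} Condition on this epoch's arrival times, records, smoothing vectors and oracle randomness. Let $\rho_t^\omega$ be the conditional law and $g_t=d\rho_t^\omega/d\pi_0$. Between arrivals, the state is an affine function of the past plus an independent nondegenerate Gaussian. Its density is therefore smooth and solves the Fokker--Planck equation, with $\theta$ replaced by its conditional mean given the state. The dynamics without kicks and drift preserve $\pi_0$, so the entropy dissipation identity reads
\begin{align*}
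\frac d{dt}\KL(\rho_t^\omega\|\pi_0)&=\sum_j\E\big[-2\gamma_j\|\nabla_{p_j}\log g_t\|^2+2\sqrt{\gamma_j}\ip{\theta_j}{\nabla_{p_j}\log g_t}\big]\\
&\le-\E\|\nabla_p\log g_t\|^2+\E\|\theta\|^2\le-2\II(\rho_t^\omega)+\E\|\theta\|^2.
\end{align*}
The last step is the Gaussian log-Sobolev inequality in $p$.

Under this conditioning, a kick translates $p$ by a function of $q$. It preserves Lebesgue measure, and hence differential entropy. So it changes $\KL(\cdot\|\pi_0)$ by the mean of
\[
\ip a{\dot y}+\tfrac12S_J\|a\|^2,\qquad\text{where }\dot y=\sum_js_jp_j.
\]
Now remove the conditioning, using convexity of $\KL$ and $\II$. By \eqref{eq:force}, the mean rate of change due to kicks is at most $\E\ip{-\nabla U+\xi}{\dot y}+8d$. The term in $\nabla U$ integrates to $\E U(y_0)-\E U(y_t)$. By \eqref{eq:maxent},
\[
\E\ip{\xi(y)}{\dot y}\le4\sqrt d\sqrt{2\II(\rho_t)}\le\II(\rho_t)+8d.
\]
Finally, $\KL(\rho\|\pi_U)$ equals $\KL(\rho\|\pi_0)+\E_\rho U$ up to a constant. With \eqref{eq:theta}, we obtain
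\begin{equation}\label{eq:balance}
\KL(\rho_t\|\pi_U)+\int_0^t\II(\rho_s)\,ds\le\BB:=\KL(\rho_0\|\pi_U)+Cd\qquad(t\le H).
\end{equation}
In particular $\bar\II:=\II(\bar\rho)\le2\BB/H$.

\emph{Step 2: transport.} Let $\Gamma$ multiply block $j$ by $\gamma_j$, and put $\Psi(q)=U(y)+\frac12\|\Gamma q\|^2$. Let $\bar\rho^q$ and $\pi^q\propto e^{-\Psi}$ be the position marginals of $\bar\rho$ and $\pi_U$. Both have positive densities and finite second moments. By the theorems of Brenier and McCann \cite{McC97}, there is a convex $\varphi$ whose gradient $\mathsf T$ pushes $\bar\rho^q$ to $\pi^q$ and satisfies
\[
\bar\rho^q(q)=\pi^q(\mathsf T(q))\det\nabla\mathsf T(q)\quad\text{almost everywhere.}
\]
Here $\nabla\mathsf T\succeq0$ is the Alexandrov Hessian of $\varphi$. Write $\bar\E$ for expectation under $\bar\rho$, and put $\psi(q)=q-\mathsf T(q)$ and $\Omega^2=\bar\E\|\Gamma\psi\|^2$. Then
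\[
\KL(\bar\rho^q\|\pi^q)=\bar\E\big[\Psi(q)-\Psi(\mathsf T(q))+\log\det\nabla\mathsf T\big].
\]
Convexity of $U$ gives $\ip{\nabla\Psi}\psi\ge\Psi(q)-\Psi(\mathsf T(q))+\frac12\|\Gamma\psi\|^2$. Applying $t\ge1+\log t$ to eigenvalues gives $\operatorname{tr}(\nabla\mathsf T\,\Sigma)\ge\operatorname{tr}I+\log\det\nabla\mathsf T+\log\det\Sigma$. Together with \eqref{eq:maxent}, these imply
\begin{equation}\label{eq:lowerS}
\mathcal S:=\bar\E\big[\ip{\nabla\Psi}\psi+\ip p{\nabla\mathsf T\,p}-\|p\|^2\big]\ge\KL(\bar\rho^q\|\pi^q)+\tfrac12\Omega^2-2\bar\II.
\end{equation}

To bound $\mathcal S$ from above, apply Dynkin's formula to $\ip p{\psi(q)}$, multiply by $\chi$, and integrate by parts in time. The test function is linear in $p$, so the kicks contribute only through their mean \eqref{eq:force}. Since $\chi(0)=\chi(H)=0$, the result is
\begin{equation}\label{eq:dynkin}
\mathcal S\le-2\bar\E\ip p{\Gamma\psi}+\int\chi'\,\E_t\ip p\psi\,dt+\bar\E\Big\langle\xi,\sum_js_j\psi_j\Big\rangle+2\int\chi\,\E_t\ip\theta{\Gamma^{1/2}\psi}\,dt.
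\end{equation}
This holds with equality if $\mathsf T$ is replaced by a smooth bounded map with bounded derivative. To pass to $\mathsf T$ itself, let $\varphi_M$ be the infimal convolution of $\varphi$ with $M\|\cdot\|$. Then $\|\nabla\varphi_M\|\le\min\{M,\|\mathsf T\|\}$ almost everywhere, and $\varphi_M=\varphi$ on any given ball for large $M$. Mollify $\varphi_M$, let the mollification width tend to zero, and then let $M\to\infty$. Gradients and Hessians converge almost everywhere. Fatou's lemma applies to the nonnegative Hessian term, and dominated convergence applies to the others.

We have $\int(\chi')^2/\chi=4\pi^2/H^2$. By Cauchy--Schwarz and \eqref{eq:force}--\eqref{eq:balance}, the right side of \eqref{eq:dynkin} is at most
\[
\Omega\Big(2\sqrt{2\bar\II}+\frac{2\pi}H\sqrt{2\BB}+C\sqrt d\Big)\le\Omega\big(5\sqrt{\BB/H}+C\sqrt d\big).
\]
Combine this with \eqref{eq:lowerS} and use $\Omega t-\Omega^2/2\le t^2/2$. We get
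\[
\KL(\bar\rho\|\pi_U)=\KL(\bar\rho^q\|\pi^q)+\bar\II\le3\bar\II+25\BB/H+Cd\le31\BB/H+Cd.
\]
As $H=200$, the lemma follows.
\end{proof}

\paragraph{From one epoch to the next.}
Let $U$ be any $U_l$ or $U_l/2$. Under $\pi_U$, the density of $y$ is proportional to $\exp(-U(y)-\|y\|^2/(2\sigma^2))$, where $\sigma^2=\sum_js_j^2\gamma_j^{-2}\in[1,4]$. Integration by parts gives $\E\ip{\nabla U+y/\sigma^2}{y-u}=d$. Since $\ip y{y-u}\ge-\|u\|^2/4$, convexity yields
\[
\E_{\pi_U}U\le U(u)+d+\|u\|^2/4\le2A.
\]
For $U=U_l$, Jensen's inequality then gives $\log\E_{\pi_U}e^{U/2}=-\log\E_{\pi_{U/2}}e^{-U/2}\le2A$. By the variational formula for relative entropy, every law $\rho$ satisfies
\begin{equation}\label{eq:energy}
\E_\rho U\le2\KL(\rho\|\pi_U)+4A.
\end{equation}
Because $U\ge0$, it follows that $\KL(\rho\|\pi_{2U})\le\KL(\rho\|\pi_U)+\E_\rho U\le3\KL(\rho\|\pi_U)+4A$.

Let $D_l$ be the divergence from $\pi_{U_l}$ of the law at the end of epoch $l$. Initially, $D_0\le\E_{\pi_0}U_0\le d+2\sqrt d+\|u\|\le4A$. Lemma~\ref{lem:epoch} gives $D_l\le\frac12D_{l-1}+CA$, so $D_l\lesssim A$ for all $l$. Applying \eqref{eq:energy} to the last epoch,
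\[
\E\Phi(y+\zeta)-\Phi(u)\lesssim A/b.
\]
It remains to restore the cap. The number of arrivals is dominated by a Poisson variable with mean $\Xi=2Hb/\eta$, and $\bar N\ge3\Xi$. So the cap is exceeded with probability at most $e^{-\Xi}\le1/b$. In that case the output has suboptimality at most $\|u\|\le A$. \qed

\section{Proofs of Results in Section~\ref{sec:pop}}
Write $G=G_2$, and note that $F$ is $G$-Lipschitz on $\WW$.

\subsection{Extending the loss beyond the ball}
\begin{lemma}\label{lem:ext}
There is a convex $3G$-Lipschitz extension $\tilde F$ of $F$ to $\R^d$. It has an unbiased subgradient estimator of norm at most $2L(x)+2G$ that uses one call to $f'(\cdot,x)$, at a point of $\WW$.
\end{lemma}
\begin{proof}
Let $t(w)=\max\{1,\|w\|/R\}$ and $\bar w=w/t(w)$, and define
\[
\tilde F(w)=F(0)+t(w)\big(F(\bar w)-F(0)\big)+2GR\,(t(w)-1).
\]
For $v\in\WW$ put $g_v=\E f'(v,x)$ and $c_v=F(v)-F(0)-\ip{g_v}v+2GR\in[0,2GR]$. The subgradient inequality at $v$ gives
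\[
\tilde F(w)\ge F(0)-2GR+\ip{g_v}w+c_vt(w),
\]
with equality if $v=\bar w$. So $\tilde F$ is a maximum of convex $3G$-Lipschitz functions.

For $w\in\WW$, use the estimator $f'(w,x)$. For $\|w\|>R$, let $e=w/\|w\|$. A subgradient is
\[
g_{\bar w}+\frac{c_{\bar w}}Re=(I-ee^\top)g_{\bar w}+\int_0^1ee^\top g_{s\bar w}\,ds+2Ge.
\]
Draw $s$ uniformly from $[0,1]$. Choose one of $2(I-ee^\top)f'(\bar w,x)$ and $2ee^\top f'(s\bar w,x)$ by a fair coin, and add $2Ge$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}a)}
We have $N(2\alpha)\le N(\alpha)/2$ and $N(\alpha/2)\lesssim N(\alpha)$, and likewise for $B_\alpha$. We may therefore assume that $\alpha=2^{-I}G$ for an integer $I\ge1$. We prove the following slightly more general statement, with the sample size and costs claimed in the theorem.
\begin{quote}
$(\star)$ If $\KK\subseteq\WW$ is $\WW$ or its intersection with a ball, and has diameter at most $D$, then we can find $w\in\KK$ with $\E F(w)-\min_\KK F\le50D\alpha$.
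\end{quote}

\paragraph{Algorithm.}
Choose $c_1\in\KK$. For $i=1,\dots,I$ put
\[
\alpha_i=2^i\alpha,\qquad r_i=4^{1-i}D,\qquad\lambda_i=\alpha_i/r_i,\qquad m_i=6di,\qquad\KK_i=\KK\cap\mathbb B(c_i,G/\lambda_i).
\]
Let $\mathsf H_i$ be the convex $G$-Lipschitz Huber function that equals $\frac{\lambda_i}2\|w-c_i\|^2$ on $\mathbb B(c_i,G/\lambda_i)$. Define
\[
\Phi_i=\tilde F+\mathsf H_i+4G\operatorname{dist}(\cdot,\KK_i).
\]
By Lemma~\ref{lem:ext}, it has an oracle \eqref{eq:oracle} with moment bounds $9G_2$ and $9G_k$. On a fresh batch, run Algorithm~\ref{alg:solver} for $\Phi_i$ with accuracy $\alpha_i/(16C_0)$, level $m_i$, center $c_i$ and radius $r_i$. Project its output onto $\KK_i$ to get $w_i$. Set
\[
c_{i+1}=\Pi_\KK(w_i+z_i),
\]
where $z_i$ has density $p_{r_i}$ from \eqref{eq:noise}. Return $c_{I+1}$.

\paragraph{Privacy and cost.}
We have $m_i\lesssim dB_\alpha$, so each call has $J\lesssim J_\alpha$. By Theorem~\ref{thm:solver}, a batch of $O(\sqrt i\,2^{-i}(N(\alpha)+dB_\alpha/\eps))$ records makes stage $i$ $(\eps,m_i)$-stable, and the stage uses $O(\sqrt i\,2^{-i}N(\alpha))$ subgradients. Both bounds are summable in $i$.

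Since $m_i\ge(2d+2)\log(1+4^{i-1})$, Proposition~\ref{prop:pure} shows that $c_{i+1}$ is $\eps$-DP in its batch for every fixed $c_i$. The batches are disjoint, so the algorithm is $\eps$-DP. Each projection is onto an intersection of at most three balls, and takes $O(d)$ operations by enumerating the active constraints.

\paragraph{Accuracy.}
Let $\hat w_i$ minimize $F+\frac{\lambda_i}2\|\cdot-c_i\|^2$ over $\KK$. Strong convexity gives $F(c_i)-F(\hat w_i)\ge\lambda_i\|\hat w_i-c_i\|^2$, so $\hat w_i\in\KK_i$. As $\tilde F+\mathsf H_i$ is $4G$-Lipschitz, projection onto $\KK_i$ does not increase $\Phi_i$. Hence $\hat w_i$ minimizes $\Phi_i$ on $\R^d$. Theorem~\ref{thm:solver}b) and strong convexity on $\KK_i$ give
\[
\E\|w_i-\hat w_i\|^2\le\tfrac18\big(r_i^2+\E\|\hat w_i-c_i\|^2\big).
\]
The noise $z_i$ has mean zero and second moment $r_i^2$, so
\begin{equation}\label{eq:dist}
\E\|c_{i+1}-\hat w_i\|^2\le\tfrac18\E\|\hat w_i-c_i\|^2+2r_i^2.
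\end{equation}
Let $\mathcal E_i=\E[F(\hat w_i)+\frac{\lambda_i}2\|\hat w_i-c_i\|^2]$. Then $\mathcal E_1\le\min_\KK F+\alpha_1r_1/2$. Comparing $\hat w_{i+1}$ with $\hat w_i$, and using $\lambda_{i+1}=8\lambda_i$ and \eqref{eq:dist},
\[
\mathcal E_{i+1}\le\E\big[F(\hat w_i)+4\lambda_i\|\hat w_i-c_{i+1}\|^2\big]\le\mathcal E_i+8\alpha_ir_i.
\]
In the last stage $\|\hat w_I-c_I\|\le G/\lambda_I=r_I$. So \eqref{eq:dist} gives $\E F(c_{I+1})\le\mathcal E_I+2Gr_I=\mathcal E_I+2\alpha_Ir_I$. Since $\alpha_ir_i=4D\alpha2^{-i}$, the total excess is at most $33D\alpha$. This proves $(\star)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}b)}
Again assume that $\alpha=2^{-I}G$. We halve the search radius repeatedly, and use the majority selection of \cite{NY83} to control failures. Start from $c_0=0$. For $i=0,\dots,I$ put
\[
R_i=2^{1-i}G/\mu,\qquad\KK^i=\WW\cap\mathbb B(c_i,R_i),\qquad t_i=2(I-i).
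\]
Apply $(\star)$ on $\KK^i$ with accuracy $2^{-17}\mu R_i$ to $2t_i+1$ fresh batches. Let $c_{i+1}$ be the first of the resulting candidates that lies within $R_i/3$ of at least $t_i+1$ candidates, counting itself. If there is none, take the first candidate. Return $c_{I+1}$.

Disjointness of the batches gives $\eps$-DP. The total sample size and cost are as claimed, because $\sum_{s\ge0}(4s+1)2^{-s}<\infty$.

Let $u_i$ minimize $F$ over $\KK^i$. Strong convexity and the Lipschitz bound put the minimizer over $\WW$ within $2G/\mu$ of $c_0$, so $F(u_0)=F^*$. Condition on $c_i$. The candidates are independent, and each has expected excess at most $\mu R_i^2/1152$ over $F(u_i)$. Call a candidate bad if it is farther than $R_i/6$ from $u_i$. By strong convexity and Markov's inequality, this has probability at most $1/16$.

Let $i<I$. If at most $t_i$ candidates are bad, then $\|c_{i+1}-u_i\|\le R_i/2=R_{i+1}$, and so $F(u_{i+1})\le F(u_i)$. Otherwise,
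\[
F(u_{i+1})-F(u_i)\le F(c_{i+1})-F(u_i),
\]
which is at most the sum of the candidates' excesses. In this case, for each candidate, at least $t_i$ of the other $2t_i$ are bad. That event is independent of the candidate and has probability at most $4^{t_i}16^{-t_i}$. Therefore
\[
\E[F(u_{i+1})-F(u_i)]\le(2t_i+1)4^{-t_i}\mu R_i^2=(4s+1)4^{-s}\mu R_I^2,\qquad s=I-i.
\]
Sum over $i<I$ and add the excess of the single final candidate. The total is $O(\mu R_I^2)=O(\alpha^2/\mu)$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}
Take $\alpha=C_k\alpha_*$ with $C_k$ large. If $\alpha>G_2$, output $0$, whose excess is at most $G_2R$ in case a) and $2G_2^2/\mu$ in case b). Otherwise,
\[
G_2^2/\alpha^2\le n/C_k^2,\qquad dB_\alpha\le\eps n/C_k.
\]
It remains to bound $B_\alpha J_\alpha^4$. If $d\ge\log^4n$, then $J_\alpha\le\log(16n)$ gives $J_\alpha^4\lesssim d$. If $k>2$ and $G_2=G_k$, then $B_\alpha$ is a power of $G_2^2/\alpha^2$ with exponent $k/(2k-2)<1$. Hence
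\[
B_\alpha J_\alpha^4\lesssim B_\alpha(d+\log^4B_\alpha)=O_k(dB_\alpha+G_2^2/\alpha^2).
\]
In both cases $N(\alpha)=O_k(G_2^2/\alpha^2+dB_\alpha)$, and Theorem~\ref{thm:main} applies. \qed

\subsection{Proof of Corollary~\ref{cor:lip}}
Here $B_\alpha=L/\alpha$ and $J_\alpha^4\lesssim d+B_\alpha$, so $N(\alpha)\lesssim B_\alpha^2+dB_\alpha\sqrt{\log J_\alpha}$. As before, the case $\alpha>L$ is trivial.

a) Apply Theorem~\ref{thm:main}b) with $\alpha=CL\big(n^{-1/2}+\frac dn(\eps^{-1}+\sqrt{\log\log n})\big)$. Then $dB_\alpha\le n$, so $\log J_\alpha\lesssim\log\log n$.

b) We show that $(\star)$ holds with only $O(B_\alpha^2+dB_\alpha/\eps)$ records if records may be reused. In stage $i$, take a fresh batch of
\[
n_i=\big\lceil L^2/\alpha_i^2+C\sqrt{dm_i}\,L/(\eps\alpha_i)\big\rceil
\]
records. Replace $F$ by the empirical loss $\hat F_i$ of this batch in the definitions of $\Phi_i$ and $\hat w_i$. Give the solver $n'$ independent draws from the batch, where $n'\ge2\bar N$ is large enough that its stability parameter $\eps'$ is at most $1$. Only the draws that it uses need to be generated.

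For privacy, change one record of the batch from $x$ to $x'$. Interpolate by giving them sampling probabilities $(1-\vartheta)/n_i$ and $\vartheta/n_i$. Let $P(\vartheta)$ be $e^{-m_i}$ plus the probability of a given output event. Differentiating the product measure expresses $P'(\vartheta)$ as a sum of $n'$ terms. Each is $1/n_i$ times the effect of setting one draw to $x'$ instead of $x$, which by stability is at most $(e^{\eps'}-1)P(\vartheta)$ in absolute value. So
\[
|(\log P)'|\le2n'\eps'/n_i\le\eps
\]
if $C$ is large enough. The stage is thus $(\eps,m_i)$-stable, and Proposition~\ref{prop:pure} applies as before.

For accuracy, \eqref{eq:dist} holds conditionally on the batch. Changing one record moves $\hat w_i$ by at most $2L/(\lambda_in_i)$. The standard stability argument (see \cite[Section 4.1]{LR21}) then gives
\[
\E[F(\hat w_i)-\hat F_i(\hat w_i)]\le2L^2/(\lambda_in_i)\le2\alpha_ir_i.
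\]
The comparator in stage $i$ is independent of its batch. Hence each step of the recursion for $\mathcal E_i$ gains only this term, and the total excess is at most $41D\alpha$.

The proof of Theorem~\ref{thm:main}b) now applies with $\alpha=CL(n^{-1/2}+d/(\eps n))$. It uses $O(N(\alpha))=O(n+\eps n\sqrt{\log\log(nd)})$ subgradients. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
Rescale so that $\mu=1$, $G=2$ and $R=1$, and put $a=\alpha_*/2$ and $\vartheta_*=a^{1/(1-1/k)}=1/B_{\alpha_*}$. Take $f(w,x)=\frac12\|w\|^2-\ip xw$ with $\|x\|_{L^k}\le1$. The excess loss is $\frac12\|w-\E x\|^2$. So with $K'=\sqrt{8K}$, the output is within $2K'a$ of $\E x$ with probability at least $3/4$.

On i.i.d.\ data the algorithm can be simulated from $T$ samples. Hence the divergence between its output laws under $\DD$ and $\DD'$ is at most $T\,\KL(\DD\|\DD')$.

First consider the two laws on $\{\pm e_1\}$ with means $\pm3K'a\,e_1$. The algorithm distinguishes them with error at most $1/4$, and their divergence is $O(Ka^2)$. Thus $T\gtrsim1/(Ka^2)$. This proves the claim if $d/\vartheta_*\le4/a^2$.

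Now suppose that $d/\vartheta_*>4/a^2$. Then $d>4$, since $\vartheta_*\ge a^2$. We claim that
\[
\vartheta_*\le4d/(\eps n).
\]
This is immediate if the private term of $a$ is the larger one. Otherwise $a^2\le4/n$, and so $\vartheta_*<d/n$.

Let $\vartheta_1=(9K'a)^{1/(1-1/k)}\in[\vartheta_*,\,648K\vartheta_*]$, which is less than $1$ for small $c_K$. Choose a $\frac12$-separated set of $2^d$ points $v$ in the unit ball. Let $\DD_{\vartheta,v}$ put mass $\vartheta$ at $\vartheta_1^{-1/k}v$ and the rest at $0$, and let $P_{\vartheta,v}$ be the output law. The distribution $\DD_{\vartheta_1,v}$ satisfies the moment bound and has mean $9K'av$. The balls $E_v=\mathbb B(9K'av,\,2K'a)$ are disjoint, and $P_{\vartheta_1,v}(E_v)\ge3/4$.

On the all-zero data set, some $E_v$ has probability at most $2^{-d}$. For this $v$ and $\vartheta_0=\vartheta_*/30$, group privacy gives
\[
P_{\vartheta_0,v}(E_v)\le\big(1+\vartheta_0(e^\eps-1)\big)^n2^{-d}\le e^{2\vartheta_0\eps n}2^{-d}\le e^{-d/3}.
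\]
Data processing now yields
\[
\frac d4-\log2\le T\,\KL(\DD_{\vartheta_1,v}\|\DD_{\vartheta_0,v})\le T\vartheta_1\log(\vartheta_1/\vartheta_0).
\]
The right side is at most $T\vartheta_*$ times a constant depending only on $K$. Since $d>4$, we conclude that $T\ge c_Kd/\vartheta_*$. \qed

\section{Proofs of Results in Section~\ref{sec:app}}
\subsection{Proof of Corollary~\ref{cor:tilt}}
Let $g=e^{\lambda f}/\lambda$ and $\bar g(w)=\E g(w,x)$. The function $g-f$ is a convex nondecreasing function of $f\ge0$, so $g(\cdot,x)$ is $\mu$-strongly convex. It has subgradients $e^{\lambda f}f'$, which satisfy Assumption~\ref{ass} with $G_2=G_k=G$. Since $F_\lambda=\lambda^{-1}\log(\lambda\bar g)$ and $\lambda\bar g\ge1$, we have
\[
F_\lambda(w)-\min_\WW F_\lambda\le\bar g(w)-\min_\WW\bar g.
\]
Apply Corollary~\ref{cor:main}b) to $g$. \qed

\subsection{Proof of Corollary~\ref{cor:adv}}
The loss $\max_{v\in S}f(\cdot,x+v)$ is $\mu$-strongly convex. If $v$ attains the maximum at $w$, then $f'(w,x+v)$ is a subgradient of this loss, with norm at most $L(x)$. Apply Corollary~\ref{cor:main}b). \qed

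\end{document}
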